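# LIKELIHOOD RATIO DENSITY ESTIMATION WITH CUTS THAT ARE CROSSED MORE THAN ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cut-based likelihood ratio density estimator of Puchhammer and L'Ecuyer needs a set of links that every path meets exactly once. We show that "at least once" is enough, for the optimal value $X$ of any 0–1 problem with additive random weights in which the empty solution is infeasible. Our estimator is explicit, and it is unbiased whenever the input density has an integrable weak gradient. For independent inputs, we prove that the Fisher information of $X$ is at most the total Fisher information in the cut, and that the constant 1 is optimal. If every solution uses at least $k$ of $d$ independent inputs with unit Fisher information, we construct a score with variance at most $3d/k^{3/2}$. Among scores that do not depend on the evaluation point, this order is optimal in the worst case once $d/k$ exceeds an absolute constant.

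## 1 INTRODUCTION

We want to estimate by simulation the density $f$ of the optimal value $X=h(\mathbf Y)$ of a combinatorial problem with random weights $\mathbf Y=(Y_1,\dots,Y_d)$. Examples are the length of a longest path, the weight of a maximum matching, and the profit of a best knapsack. A *likelihood ratio density estimator* (LRDE) has the form $\mathbb I[X\le x]\,S$, where the *score* $S$ is chosen to make it unbiased (Laub et al. 2019; L'Ecuyer and Puchhammer 2022). If $S$ has finite variance, the mean square error with $n$ runs is $\mathcal O(n^{-1})$. The difficulty is to find $S$.

For longest paths, Puchhammer and L'Ecuyer (2022) obtain scores from two changes of variable. The first rescales the inputs and needs $h$ to be homogeneous, a property that fixed delays or costs generally destroy. The second translates the inputs in a cut $\mathcal C$ that has exactly one link on each path. For independent inputs with densities $f_j$, and without boundary terms, it gives $S=\sum_{j\in\mathcal C}f_j'(Y_j)/f_j(Y_j)$. The variance of this score is $\sum_{j\in\mathcal C}I_j$, where $I_j$ is the Fisher information of $Y_j$.

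What happens if some paths cross the cut more than once? This can be unavoidable when only some links are random, and it is the usual situation for knapsacks or matchings of unrestricted size. Translating the cut then moves different solutions at different speeds, and it is not clear that a score exists. For instance, if $Y$ is normal, the density of $\max(Y,2Y)$ has a jump, so no single integrable $S$ works for all $x$.

We show that this obstruction disappears when all coefficients are 0 or 1. For any input density with an integrable weak gradient, and any cut, a score can be computed from the optimal solution and one competitor. For independent inputs, we then find what the multiple crossings cost. The least variance of a score that does not depend on $x$ is the Fisher information $I(X)$, and we obtain two results about it.

- For every cut, $I(X)\le\sum_{j\in\mathcal C}I_j$. This is the same bound as for single crossings, and its constant cannot be lowered.
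- If every solution has at least $k$ elements and all $I_j=1$, then $I(X)\le 3d/k^{3/2}$, through an explicit score. This order is attained whenever $d/k$ exceeds an absolute constant. By contrast, if all solutions have exactly $k$ elements, translation gives $d/k^2$.

These results are analogues for optimal values of the inequality of Stam (1959) for sums, which Madiman and Barron (2007) extended to bounds in terms of subset sums. We know of no earlier bound on $I(X)$ for general cuts.

Other constructions of scores need different structure. The generalized likelihood ratio method (Peng et al. 2018) and its extension through the divergence theorem (Ren and Fu 2024) use smooth maps that are at least locally invertible. The integration by parts for finite maxima of Blanchet and Liu (2017) shifts all competing terms equally. Our argument also uses the divergence theorem, but with a discontinuous vector field. For Gaussian maxima, Nazarov (2003) and Vijaykumar (2026) give bounds on the density itself, and Fang et al. (2023) bound derivatives of the Gaussian measure of a polytope by working facet by facet. Conditional Monte Carlo (L'Ecuyer et al. 2022) gives unbiased density estimators of another type, and we do not claim to outperform them.

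Section 2 constructs the estimator and bounds its variance. Section 3 proves that the exponent $3/2$ is optimal and obtains the best constant for a single cut. Section 4 treats a network example, and Section 5 concludes.

## 2 LIKELIHOOD RATIO DENSITY ESTIMATION WITH GENERAL CUTS

### 2.1 Setting

Let $\mathcal P$ be a nonempty family of nonempty subsets of $\{1,\dots,d\}$, called *solutions*, with arbitrary real *offsets* $m_\pi$. For any vector $\mathbf y$, write $y(\pi)=\sum_{j\in\pi}y_j$. Our model is

$$X=h(\mathbf Y),\qquad h(\mathbf y)=\max_{\pi\in\mathcal P}L_\pi(\mathbf y),\qquad L_\pi(\mathbf y)=m_\pi+y(\pi). \tag{1}$$

Minimization is covered by changing signs. A *cut* is a set $\mathcal C$ that meets every solution. A *fractional cut* is a vector $\mathbf w\ge 0$ with $w(\pi)\ge1$ for all $\pi\in\mathcal P$, and it is *exact* if equality always holds. The indicator vector $\mathbf 1_{\mathcal C}$ of a cut is a fractional cut.

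Conditioning on the inputs outside a cut $\mathcal C$ gives another model of the form (1). Those inputs are absorbed into the offsets, each $\pi$ becomes $\pi\cap\mathcal C$, and the largest offset is kept when several solutions coincide.

Throughout, a *score* is an integrable random variable $S$, not depending on $x$, such that

$$\mathbb E[g'(X)]=-\mathbb E[g(X)S]\qquad\text{for all } g\in C_c^1(\mathbb R). \tag{2}$$

This says that the distributional derivative of the law of $X$ is the finite signed measure $\mathbb E[\mathbb I[X\in\cdot\,]S]$. Hence $X$ has an absolutely continuous density $f$, and

$$f(x)=\mathbb E[\mathbb I[X\le x]S]\ \text{ for all } x,\qquad \mathbb E[S]=0,\qquad \mathbb E[S\mid X]=f'(X)/f(X).$$

The Fisher information is $I(X)=\int (f')^2/f$, and it is infinite if $X$ has no absolutely continuous density. By the last identity, it is the least variance of a score. We write $I_j=I(Y_j)$. We will use the classical formula (Huber 1981, Section 4.4)

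$$I(X)=\sup\left\{\frac{(\mathbb E[g'(X)])^2}{\mathbb E[g(X)^2]}:\ g\in C_c^1(\mathbb R),\ \mathbb E[g(X)^2]>0\right\}. \tag{3}$$

It implies that $I$ is convex under mixtures of distributions and lower semicontinuous under convergence in distribution.

The variance of a score also controls the mean integrated square error (MISE) over the whole line. For this, we use the exponential localization of Kohatsu-Higa and Pettersson (2002) and Bouchard et al. (2004):

$$\hat f_c(x)=\tfrac12e^{-c|x-X|}\big(c+\operatorname{sign}(x-X)\,S\big),\qquad c>0. \tag{4}$$

Its mean is $\frac12\int_{-\infty}^x(e^{c(u-x)}f(u))'\mathrm du-\frac12\int_x^\infty(e^{c(x-u)}f(u))'\mathrm du=f(x)$, and $\int\hat f_c^2=(c^2+S^2)/(4c)$. So if $\mathbb E[S^2]\le M$ and $c=\sqrt M$, the average of $n$ independent copies has MISE at most $\sqrt M/(2n)$.

### 2.2 The LRDE for a fractional cut

Fix a fractional cut $\mathbf w$. We look for a bounded vector field $\mathbf v$ with zero divergence and $\mathbf v\cdot\nabla h=1$. It plays the role of the velocity of a volume-preserving change of variable. If $\pi=\pi(\mathbf y)$ is the optimal solution, the obvious candidate is $\mathbf w/w(\pi)$. This fails because its normal component jumps where $w(\pi)$ changes. We repair it by slowing down the inputs outside $\pi$.

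Let $\Omega_\pi$ be the open convex polyhedron on which $\pi$ is the only optimal solution. Let $\Gamma_{\pi\sigma}$ be the set on which exactly $\pi$ and $\sigma$ are optimal. When nonempty, it is a piece of hyperplane separating $\Omega_\pi$ from $\Omega_\sigma$, with unit normal

$$\mathbf n_{\pi\sigma}=(\mathbf 1_\sigma-\mathbf 1_\pi)/\|\mathbf 1_\sigma-\mathbf 1_\pi\|$$

pointing out of $\Omega_\pi$. No three vertices of a cube are collinear, so triple ties lie in finitely many affine subspaces of codimension two. They are negligible in all the integrals below.

Let $\mathbf u_\pi$ be the vector $\mathbf w$ with its coordinates in $\pi$ set to zero. For $\mathbf y\in\Omega_\pi$, consider the line $\mathbf y+t\mathbf u_\pi$. Along it, $L_\pi$ is constant and every $L_\sigma$ is nondecreasing. So the line lies in $\Omega_\pi$ exactly for $t<\tau$, where

$$\tau=\min_{\sigma:\,w(\sigma\setminus\pi)>0}\frac{L_\pi(\mathbf y)-L_\sigma(\mathbf y)}{w(\sigma\setminus\pi)}. \tag{5}$$

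We call the minimizer the *rival*. It is unique for almost all $\mathbf y$. If no $\sigma$ qualifies, there is no rival and $\tau=\infty$.

For two solutions $\pi$ and $\sigma$, put $p=w(\pi)$, $q=w(\sigma)$, $a=w(\pi\setminus\sigma)$ and $b=w(\sigma\setminus\pi)$. Since $a-b=p-q$, we can define

$$\lambda(\pi,\sigma)=\frac{aq+bp}{ap+bq}=1-\frac{(p-q)^2}{ap+bq}\in[0,1], \tag{6}$$

with $\lambda(\pi,\sigma)=1$ if $a=b=0$. This is symmetric in $\pi$ and $\sigma$. Let $\lambda(\mathbf y)$ be its value for the optimal solution and its rival, or 1 if there is no rival. Our field is

$$\mathbf v(\mathbf y)=\frac{(\mathbf w-\mathbf u_\pi)+\lambda(\mathbf y)\,\mathbf u_\pi}{w(\pi)},\qquad \mathbf y\in\Omega_\pi.$$

It is bounded, and $\mathbf v\cdot\nabla h=\mathbf v\cdot\mathbf 1_\pi=1$ on $\Omega_\pi$.

To compute its divergence, take $\phi\in C_c^1(\mathbb R^d)$ and integrate $\mathbf v\cdot\nabla\phi$ over $\Omega_\pi$. For the constant part $\mathbf w-\mathbf u_\pi$, we use the divergence theorem. For the other part, we integrate along the lines parallel to $\mathbf u_\pi$. On each such line, $\lambda(\mathbf y)$ is constant inside $\Omega_\pi$, and it equals $\lambda(\pi,\sigma)$ if the line leaves through $\Gamma_{\pi\sigma}$. Lines that never leave contribute zero. Therefore

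$$\int_{\Omega_\pi}\mathbf v\cdot\nabla\phi=\sum_{\sigma\ne\pi}\frac{(\mathbf w-\mathbf u_\pi+\lambda(\pi,\sigma)\mathbf u_\pi)\cdot\mathbf n_{\pi\sigma}}{w(\pi)}\int_{\Gamma_{\pi\sigma}}\phi .$$

We have $(\mathbf w-\mathbf u_\pi)\cdot(\mathbf 1_\sigma-\mathbf 1_\pi)=-a$ and $\mathbf u_\pi\cdot(\mathbf 1_\sigma-\mathbf 1_\pi)=b$. When we sum over $\pi$, each facet appears twice. Its total coefficient, multiplied by $\|\mathbf 1_\sigma-\mathbf 1_\pi\|$, is

$$\frac{\lambda b-a}{p}+\frac{\lambda a-b}{q}=\frac{\lambda(ap+bq)-(aq+bp)}{pq}=0 .$$

Thus $\int\mathbf v\cdot\nabla\phi=0$. Since $\mathbf v$ is bounded, this extends by density to every $\phi$ in $W^{1,1}(\mathbb R^d)$, the space of integrable functions with an integrable weak gradient.

**Assumption 1** The vector $\mathbf Y$ has a density $f_{\mathbf Y}\in W^{1,1}(\mathbb R^d)$. We write $\rho_j=(\partial_jf_{\mathbf Y}/f_{\mathbf Y})(\mathbf Y)$.

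Under this assumption we may take $\phi=g(h)f_{\mathbf Y}$, because $g(h)$ is bounded and Lipschitz. This gives (2) with

$$S=\frac1{w(\pi)}\Big(\sum_{j\in\pi}w_j\rho_j+\lambda\sum_{j\notin\pi}w_j\rho_j\Big),\qquad \pi=\pi(\mathbf Y),\quad\lambda=\lambda(\mathbf Y). \tag{7}$$

To bound the variance, put

$$S_0=\sum_{j\in\pi}\frac{w_j}{w(\pi)}\rho_j,\qquad W=\sum_{j=1}^dw_j\rho_j .$$

Then $S=(1-\lambda)S_0+\lambda W/w(\pi)$, so $S^2\le S_0^2+W^2$. Jensen's inequality gives $S_0^2\le\sum_jw_j\rho_j^2$. We have proved the following.

**Theorem 1** *Under Assumption 1, for every model (1) and every fractional cut $\mathbf w$, the random variable (7) is a score. In particular, $\mathbb I[X\le x]S$ is unbiased for $f(x)$ at every $x$. Moreover,*

$$\mathbb E[S^2]\le\sum_jw_j\mathbb E[\rho_j^2]+\mathbb E[W^2].$$

The inputs may be dependent, and (7) does not involve the normalizing constant of $f_{\mathbf Y}$. If $\mathbf w=\mathbf 1_{\mathcal C}$ is exact, then $\lambda=1$ and we recover the cut score of Puchhammer and L'Ecuyer (2022).

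The rival can be found by the method of Dinkelbach (1967). Start with a $\sigma$ that maximizes $w(\sigma\setminus\pi)$, compute the $t$ at which it ties with $\pi$, and solve (1) at $\mathbf y+t\mathbf u_\pi$. If the value exceeds $h(\mathbf y)$, replace $\sigma$ by the new optimum and repeat. Each replacement after the first lowers $w(\sigma\setminus\pi)$, so $\mathcal O(d)$ solves suffice when the positive $w_j$ are equal. The solver must accept the shifted inputs. This is a real restriction for problems such as minimum cut, which become hard with negative costs.

**Example 1** Let $h(\mathbf y)=\max(y_1,y_2,y_1+y_2)$ on $\mathbb R^2$. No fractional cut is exact. The set $\{h\le x\}$ has one corner for $x\le0$ and two for $x>0$, so no family of $C^1$ diffeomorphisms carries one fixed set onto these sets for all $x$ near 0.

Take $\mathbf w=(1,1)$. If $\pi=\{1\}$, the rival is $\{2\}$ when $y_1<0$, giving $\lambda=1$. It is $\{1,2\}$ when $y_1>0$, giving $\lambda=1/2$. The case $\pi=\{2\}$ is symmetric, and $\{1,2\}$ has no rival. Altogether,

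$$S=\big(1-\tfrac12\mathbb I[Y_2>0]\big)\rho_1+\big(1-\tfrac12\mathbb I[Y_1>0]\big)\rho_2 .\qquad\square$$

### 2.3 The LRDE with averaging

Suppose now that the inputs are independent, with all $I_j$ finite. Then Assumption 1 holds, and the $\rho_j$ are independent with mean 0 and variance $I_j$. Put

$$A=\sum_jw_jI_j,\qquad B=\sum_jw_j^2I_j .$$

Theorem 1 gives the bound $A+B$. When the weights are small, $A$ is much larger than $B$, and we can do better by averaging along the half-line used in (5).

Let $\mathcal G$ be the sigma-field generated by $\pi$ and the line $\mathbf Y+\mathbb R\mathbf u_\pi$. The variables $X$, $\lambda$ and $S_0$ are $\mathcal G$-measurable. The sum $\sum_{j\notin\pi}w_j\rho_j$ is the logarithmic derivative of $f_{\mathbf Y}$ along this line. Its conditional mean is therefore

$$U=\frac{f_{\mathbf Y}(\mathbf Y+\tau\mathbf u_\pi)}{\int_{-\infty}^\tau f_{\mathbf Y}(\mathbf Y+t\mathbf u_\pi)\,\mathrm dt}\ \ge 0,$$

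with $U=0$ if there is no rival. It follows that

$$\bar S=\mathbb E[S\mid\mathcal G]=S_0+\lambda U/w(\pi) \tag{8}$$

is a score. It requires a one-dimensional integral of the known input density, and no further optimization.

Since $U\ge0$ and $0\le\lambda\le1$, we have

$$S_0\le\bar S\le\mathbb E[W\mid\mathcal G]/w(\pi). \tag{9}$$

Write $\bar S^+$ and $\bar S^-$ for the positive and negative parts. The right inequality gives $\bar S^+\le\mathbb E[W^+\mid\mathcal G]$. Both $\bar S$ and $W$ have mean zero, and $\mathbb E[W^2]=B$, so

$$\mathbb E[(\bar S^+)^2]\le B,\qquad \mathbb E[\bar S^-]=\mathbb E[\bar S^+]\le\tfrac12\mathbb E|W|\le\tfrac12\sqrt B. \tag{10}$$

For the negative part, let $c=\sqrt A/2$ and $Z=\sum_jw_j(|\rho_j|-c)^+$. From $(r-c)^+\le r^2/(4c)$ we get $\mathbb E[Z]\le\sqrt A/2$. Independence gives $\operatorname{Var}[Z]\le B$. By the left inequality in (9),

$$\bar S^-\le|S_0|\le c+Z\le\sqrt A+(Z-\mathbb E[Z]).$$

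Multiply by $\bar S^-$, which is square integrable, and use (10) to obtain

$$\mathbb E[(\bar S^-)^2]\le\tfrac12\sqrt{AB}+\tfrac12\mathbb E[(\bar S^-)^2]+\tfrac12B .$$

Hence $\mathbb E[(\bar S^-)^2]\le\sqrt{AB}+B$. Adding the bound on the positive part gives our second result.

**Theorem 2** *For independent inputs with finite Fisher information and any fractional cut, the score (8) satisfies $\mathbb E[\bar S^2]\le\sqrt{AB}+2B$. In particular, if every solution has at least $k$ elements and we take all $w_j=1/k$, then*

$$I(X)\le\mathbb E[\bar S^2]\le 3k^{-3/2}\sum_jI_j .$$

*With this score, and with $c^2$ equal to the last bound, the average of $n$ independent copies of (4) has MISE at most $k^{-3/4}(\sum_jI_j)^{1/2}/n$ over $\mathbb R$.*

## 3 THE SMALLEST VARIANCE OF A SCORE

### 3.1 The exponent 3/2

We now show that no score improves on the order in Theorem 2 for all models. The idea is to make a 0–1 problem imitate $\max(T/2,T)$ up to noise of order 1, where $T$ has a spread of order $\sqrt k$. The density then falls by a constant factor over a short interval.

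We choose the offsets at random, using the Poisson representation of max-stable processes (de Haan 1984). Random polytopes were used for a lower bound of a related kind by Nazarov (2003).

*The inputs.* Let $N=C_0k\le d$, where $C_0\ge8$ is an absolute constant fixed below, and let $\varepsilon=N/d$. Fix a smooth density $\beta$ supported in $[-\ln2,0]$, with finite Fisher information $J$. Let the $Y_j$ be independent with density

$$\varepsilon\beta(y)+(1-\varepsilon)\sqrt\varepsilon\,\beta\big(\sqrt\varepsilon(y+\ln d)\big).$$

By convexity, $I_1\le2\varepsilon J$. We have $e^{Y_j}\in[1/2,1]$ under the first component and $e^{Y_j}\le1/d$ under the second. So $\sum_je^{Y_j}$ has a mean $\mu\in[N/2,N+1]$, and its variance is at most $\mu\le2N$.

*The offsets.* For $\kappa\in\{1/2,1\}$, let $\nu_\kappa$ be the distribution on $[0,1]$ with cdf $\kappa e^{\kappa(s-1)}$ for $0\le s<1$. If $Q\sim\nu_\kappa$ and $0<z\le1$, then

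$$\mathbb E[\max(z,Q)]=e^{\kappa(z-1)},\qquad \mathbb E\big[\max(z,Q)\,\mathbb I[Q<z]\big]=\kappa z\,e^{\kappa(z-1)}. \tag{11}$$

For each $\kappa$, take a Poisson process $\{(\zeta_i,\mathbf Q_i)\}$ on $(0,\infty)\times[0,1]^d$ with intensity $e^{\kappa d}\zeta^{-2}\mathrm d\zeta\otimes\nu_\kappa^{\otimes d}$. The two processes and $\mathbf Y$ are independent. For every subset $\pi$ of $\{1,\dots,d\}$, define

$$m_\pi^\kappa=\ln\max_i\Big(\zeta_i\prod_{j\notin\pi}Q_{ij}\Big),$$

which is finite with probability 1. Exchanging the two maxima gives

$$\max_\pi\big(m^\kappa_\pi+y(\pi)\big)=\ln\max_i\tilde\zeta_i,\qquad \tilde\zeta_i=\zeta_i\prod_j\max(e^{y_j},Q_{ij}).$$

The maximum is attained at the set $\pi_i=\{j:Q_{ij}<e^{y_j}\}$ attached to the largest $\tilde\zeta_i$.

Fix $\mathbf y\le0$. By the mapping theorem and (11), the pairs $(\tilde\zeta_i,\pi_i)$ form a Poisson process. Its intensity is the product of $\exp(\kappa\sum_je^{y_j})\zeta^{-2}\mathrm d\zeta$ and the law of a random set that contains each $j$ independently with probability $\kappa e^{y_j}$. It follows that

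$$\max_\pi\big(m_\pi^\kappa+Y(\pi)\big)=\kappa\sum_je^{Y_j}+G_\kappa,$$

where $G_{1/2}$ and $G_1$ are standard Gumbel variables, independent of each other and of $\mathbf Y$. It also follows that the size of the maximizing set is binomial, with mean $\kappa\mu\ge N/4\ge2k$. By Chebyshev's inequality, this size is less than $k$ with probability at most $16/N$.

Let $V$ be an independent normal variable with mean 0 and variance $N$. Our model has as solutions all sets with at least $k$ elements, with offsets

$$m_\pi=\max_\kappa\big(m_\pi^\kappa+\kappa(V-\mu)\big).$$

These offsets are independent of $\mathbf Y$. Except on an event of probability at most $32/N$, we have $X=\xi(T)$, where

$$T=\sum_je^{Y_j}-\mu+V,\qquad \xi(t)=\max(t/2+G_{1/2},\ t+G_1).$$

*The Fisher information.* The variable $T$ is independent of $\xi$. Its density is a mixture of normal densities with variance $N$, so $f_T\le N^{-1/2}$ and $|f_T'|\le1/N$. By Jensen's inequality and the variance bound $2N$, the value $f_T(0)$ is at least $e^{-1}$ times the peak of the density of $V$. Thus $f_T(0)\ge1/(7\sqrt N)$.

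The function $\xi$ has slope $1/2$ below the level $x_0=2G_{1/2}-G_1$ and slope 1 above it. Fix a nonzero function $g\ge0$ in $C_c^1(\mathbb R)$. The substitution $x=\xi(t)$ gives

$$\int g'(\xi(t))\,\mathrm dt=g(x_0),\qquad\int g(\xi(t))^2\,\mathrm dt\le2\int g^2,$$

$$\int|t|\,|g'(\xi(t))|\,\mathrm dt\le2\int\big(2|x|+2|G_{1/2}|+|G_1|\big)|g'(x)|\,\mathrm dx.$$

Using $|f_T(t)-f_T(0)|\le|t|/N$, and accounting for the exceptional event, we obtain

$$\mathbb E[g'(X)]\ge\frac{\mathbb E[g(x_0)]}{7\sqrt N}-\mathcal O(N^{-1}),\qquad\mathbb E[g(X)^2]=\mathcal O(N^{-1/2}).$$

The implied constants and the positive number $\mathbb E[g(x_0)]$ depend only on $g$.

We now fix $C_0$ large enough for the error term to be at most half of the main term whenever $N\ge C_0$. By (3), the law of $X$, averaged over the offsets, has Fisher information at least $c_1N^{-1/2}$ for an absolute constant $c_1>0$. By convexity, the same bound holds for some fixed realization of the offsets. For that realization,

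$$\frac{I(X)}{I_1}\ge\frac{c_1d}{2JN^{3/2}} .$$

Multiplying the inputs and offsets by $\sqrt{I_1}$ preserves this ratio and makes the input information equal to 1.

**Theorem 3** *There are absolute constants $c_0,C_0>0$ with the following property. For all integers $k\ge1$ and $d\ge C_0k$, there is a model (1) with i.i.d. inputs of unit Fisher information, in which every solution has at least $k$ elements, and for which every score $S$ in the sense of (2) satisfies*

$$\mathbb E[S^2]\ge I(X)\ge c_0\,d/k^{3/2}.$$

### 3.2 The best constant for a single cut

For independent inputs and a cut $\mathcal C$, Theorem 1 gives $I(X)\le2\sum_{j\in\mathcal C}I_j$. We remove the factor 2 with a different score.

*Reductions.* We may assume that $I_j<\infty$ for $j\in\mathcal C$. By conditioning on the other inputs and using convexity, we may take $\mathcal C=\{1,\dots,d\}$. By adding unused inputs with arbitrarily small Fisher information, we may take $d\ge3$.

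Lower semicontinuity allows two more reductions. We may assume that every nonempty set is a solution, by adding the missing ones with offsets tending to $-\infty$. We may also assume that each $f_j$ is smooth and positive, by adding a small independent normal noise, which does not increase $I_j$.

*Modified input scores.* Let $F_j$ be the cdf of $Y_j$, let $\bar F_j=1-F_j$ and $r_j=f_j/F_j$, and write $u\vee t=\max(u,t)$. For $t\in\mathbb R$, define the locally Lipschitz function

$$\Phi_{j,t}(u)=F_j(u)\min_{u\le s\le u\vee t}r_j(s).$$

It satisfies $0\le\Phi_{j,t}\le f_j$, so it vanishes at $\pm\infty$. It equals $f_j$ on $[t,\infty)$, and it is nonincreasing in $t$. We also need

$$\int(\Phi_{j,t}')^2/f_j\le I_j,\qquad\Phi_{j,t}(u)^2\le I_jF_j(u)\bar F_j(u\vee t). \tag{12}$$

For the first bound, note that $\Phi_{j,t}'=f_j'$ almost everywhere on $\{\Phi_{j,t}=f_j\}$. On each component interval of the open set $\{\Phi_{j,t}<f_j\}$, the minimum is not attained at $s=u$, so it is constant in $u$. Hence $\Phi'_{j,t}/f_j$ is constant there. The functions $\Phi_{j,t}$ and $f_j$ agree at the endpoints, including a possible endpoint $-\infty$. So this constant is the conditional mean of $f_j'/f_j$ on the interval, and Jensen's inequality gives the bound.

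For the second bound, the Cauchy–Schwarz inequality gives

$$f_j(s)^2=\operatorname{Cov}(\rho_j,\mathbb I[Y_j\le s])^2\le I_jF_j(s)\bar F_j(s).$$

Take $s=u\vee t$, and use $\Phi_{j,t}(u)\le F_j(u)r_j(s)$ and $F_j(u)\le F_j(s)$.

*The score.* As in the isolation lemma of Mulmuley et al. (1987), there is a threshold $t_j$, depending only on the inputs other than $Y_j$, such that $j$ belongs to the optimal solution exactly when $Y_j>t_j$. Here and below we ignore ties, which have probability zero.

Let $\chi_j=1$ if $j$ is the largest index in the best solution containing $j$, and $\chi_j=0$ otherwise. This does not depend on $Y_j$ either. If $K$ is the largest index in the optimal solution, then

$$\{K=j\}=\{\chi_j=1,\ Y_j>t_j\}. \tag{13}$$

Define

$$R_j=\Phi'_{j,t_j}(Y_j)/f_j(Y_j),\qquad S^*=\sum_j\chi_jR_j .$$

As a function of $y_j$, $h$ is constant below $t_j$ and has slope 1 above it. Integration by parts in $y_j$ therefore gives

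$$\mathbb E[g(X)\chi_jR_j]=-\mathbb E\big[g'(X)\,\mathbb I[K=j]\big].$$

Summing over $j$ shows that $S^*$ is a score.

By (12), $\mathbb E[\chi_jR_j^2]\le I_j\mathbb P[\chi_j=1]$. We claim that for $i<j$,

$$2\,\mathbb E[\chi_i\chi_jR_iR_j]\le I_i\,\mathbb P[\chi_i=0,K=j]+I_j\,\mathbb P[\chi_j=0,K=i]. \tag{14}$$

Since the events $\{K=j\}$ are disjoint, this claim implies the desired bound:

$$\mathbb E[(S^*)^2]\le\sum_iI_i\Big(\mathbb P[\chi_i=1]+\sum_{j\ne i}\mathbb P[\chi_i=0,K=j]\Big)\le\sum_iI_i .$$

*Proof of (14).* Condition on all inputs except $Y_i=s$ and $Y_j=u$. Grouping the solutions according to whether they contain $i$ and $j$, we have

$$h=\max(c_{00},\ c_{10}+s,\ c_{01}+u,\ c_{11}+s+u),$$

with four finite constants. Put

$$a=c_{01}-c_{11},\quad b=c_{10}-c_{11},\quad a'=c_{00}-c_{10},\quad b'=c_{00}-c_{01}.$$

Then $\delta=a'-a$ also equals $b'-b$, and

$$t_i(u)=a'+(u-b')^+-(u-b)^+,\qquad t_j(s)=b'+(s-a')^+-(s-a)^+ .$$

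So $t_i$ moves monotonically from $a'$ to $a$, and $t_j$ moves monotonically from $b'$ to $b$.

The best solution containing $i$ changes only at $u=b$. For $u>b$ it contains $j>i$, so $\chi_i=0$. Thus either $\chi_i$ vanishes identically and (14) is trivial, or $\chi_i=\mathbb I[u<b]$. We assume the latter. The best solution containing $j$ changes only at $s=a$, so $\chi_j=\eta_-\mathbb I[s<a]+\eta_+\mathbb I[s>a]$ with $\eta_\pm\in\{0,1\}$.

The conditional mean of $\chi_i\chi_jR_iR_j$ is then $\eta_-D_-+\eta_+D_+$, where $D_-$ and $D_+$ are the integrals of

$$\Phi'_{i,t_i(u)}(s)\,\Phi'_{j,t_j(s)}(u)$$

over $\{s<a,\,u<b\}$ and $\{s>a,\,u<b\}$, respectively. They converge absolutely by (12) and the Cauchy–Schwarz inequality. We show that

$$D_-=\Phi_{i,a'}(a)\,\Phi_{j,b'}(b)\ge0,\qquad D_-+D_+\le0. \tag{15}$$

Suppose first that $\delta\ge0$. Then $t_i(u)=a'$ for $u<b$. Integrating over $u<b$ leaves $\Phi'_{i,a'}(s)\Psi(s)$, where $\Psi(s)=\Phi_{j,t_j(s)}(b)$. For $s<a$ we have $\Psi(s)=\Phi_{j,b'}(b)$, which gives the formula for $D_-$. Since $t_j$ is nonincreasing, the bounded function $\Psi$ is nondecreasing. Hence $D_-+D_+=-\int\Phi_{i,a'}\,\mathrm d\Psi\le0$.

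Suppose next that $\delta<0$. Split $\{s<a,\,u<b\}$ into three parts.

- On $\{s<a',\,u<b'\}$, the thresholds are $a'$ and $b'$. The integral is $f_i(a')f_j(b')$.
- On $\{s=a'+z,\ u<b'+z,\ 0<z<|\delta|\}$, we have $s>t_i(u)$ and $t_j(s)=b'+z$. The integral is $\int_0^{|\delta|}f_i'(a'+z)f_j(b'+z)\,\mathrm dz$.
- On the remaining part, the integral is by symmetry $\int_0^{|\delta|}f_i(a'+z)f_j'(b'+z)\,\mathrm dz$.

The sum is $f_i(a)f_j(b)$, which agrees with (15) because $a>a'$ and $b>b'$. For $s>a$, we have $s>t_i(u)$ and $t_j(s)=b$, so $D_+=-f_i(a)f_j(b)$. This proves (15).

By (15), $\eta_-D_-+\eta_+D_+\le0$ unless $\chi_j=\mathbb I[s<a]$. In that last case, (12) and the inequality between the geometric and arithmetic means give

$$2D_-\le I_iF_i(a)\bar F_j(b\vee b')+I_jF_j(b)\bar F_i(a\vee a').$$

Here $F_i(a)\bar F_j(b\vee b')$ is the conditional probability of $\{s<a,\ u>b\vee b'\}$. On this event, $\chi_i=0$, $\chi_j=1$ and $u>t_j(s)$, so $K=j$ by (13). Likewise, $\{u<b,\ s>a\vee a'\}$ implies $\chi_j=0$ and $K=i$. This proves (14).

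*Sharpness.* Fix $d$, and let $X$ be the maximum of $d$ independent inputs with density

$$\varepsilon\beta(y)+(1-\varepsilon)\,\varepsilon\beta(\varepsilon(y+1)),$$

where $\beta$ is as in Section 3.1 and $\varepsilon\to0$. By convexity, $I_1\le(\varepsilon+\varepsilon^2)J$. Where $\beta>0$, we have $f=d\varepsilon\beta F_1^{d-1}$ and $F_1\ge1-\varepsilon$, so $f'/f=\beta'/\beta+\mathcal O(\varepsilon)$ uniformly. Thus $I(X)\ge d\varepsilon J(1-o(1))$, and $I(X)/\sum_jI_j\to1$.

**Theorem 4** *In any model (1) with independent inputs, every cut $\mathcal C$ satisfies*

$$I(X)\le\sum_{j\in\mathcal C}I_j .$$

*The inputs outside $\mathcal C$ may have arbitrary distributions. For every size of $\mathcal C$, the constant 1 is best possible.*

## 4 EXAMPLE: A NETWORK WITH FIXED DURATIONS

The activity network of Puchhammer and L'Ecuyer (2022) has 11 links and six paths:

$$\Pi_1=\{1,4,10\},\quad\Pi_2=\{1,4,8,11\},\quad\Pi_3=\{2,5,10\},$$

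$$\Pi_4=\{2,5,8,11\},\quad\Pi_5=\{2,6,9,11\},\quad\Pi_6=\{3,7,9,11\}.$$

Suppose that links 1, 2 and 11 have independent random durations, and that the other durations are positive constants. We obtain a model (1) with solutions $\{1\}$, $\{2\}$, $\{11\}$, $\{1,11\}$ and $\{2,11\}$.

Neither change of variable used for this network in that paper applies. The model is not homogeneous in its three random inputs. A translation would need speed 1 on each of links 1 and 11, which would move $\Pi_2$ at speed 2.

However, $\{1,2,11\}$ is a cut, and we give each of its links weight 1. By (6), $\lambda=1$ for two solutions of equal size, and $\lambda=1/2$ for two nested solutions. The remaining pairs correspond to $(\Pi_1,\Pi_4)$ and $(\Pi_2,\Pi_3)$. These two pairs have the same total length, so if both paths in one pair are optimal, all four paths are. They therefore occur as optimum and rival with probability zero. The score (7) becomes

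$$S=\begin{cases}(\rho_1+\rho_2+\rho_{11})/2&\text{if }|\pi|=2,\\ \rho_1+\rho_2+\rho_{11}&\text{if }|\pi|=1\text{ and the rival has one element},\\ (\rho_1+\rho_2+\rho_{11}+\rho_j)/2&\text{if }\pi=\{j\}\text{ and the rival has two elements.}\end{cases}$$

The linear dependence between the path lengths is an obstacle for the generalized likelihood ratio construction. Here it only shortens the list of cases, and (7) can be used without detecting it.

For Weibull durations with shape $\alpha>1$, Assumption 1 holds, so $\mathbb I[X\le x]S$ is unbiased for all $x$. For $\alpha>2$, the $I_j$ are finite, and Theorem 1 bounds the variance of this estimator by $2(I_1+I_2+I_{11})$. Theorem 4 gives $I(X)\le I_1+I_2+I_{11}$. Both bounds hold whatever the fixed durations are.

## 5 CONCLUSION

For the 0–1 models (1), under Assumption 1, any cut yields an unbiased LRDE, however often it is crossed. For independent inputs, multiple crossings leave the sharp Fisher information bound for a single cut unchanged. They do reduce the gain from large solutions, since the worst-case order changes from $d/k^2$ to $d/k^{3/2}$ when $d/k$ is large enough.

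Our lower bound uses a general family of solutions with exponentially many offsets, and it concerns scores that do not depend on $x$. We do not know whether ordinary activity networks can attain it. It would also be useful to add boundary terms to (7) for input densities with jumps, and to compare its variance per unit of work with that of conditional Monte Carlo.

## REFERENCES

Blanchet, J., and Z. Liu. 2017. "Malliavin-based Multilevel Monte Carlo Estimators for Densities of Max-stable Processes". arXiv:1702.00428.

Bouchard, B., I. Ekeland, and N. Touzi. 2004. "On the Malliavin Approach to Monte Carlo Approximation of Conditional Expectations". *Finance and Stochastics* 8(1):45–71.

de Haan, L. 1984. "A Spectral Representation for Max-stable Processes". *Annals of Probability* 12(4):1194–1204.

Dinkelbach, W. 1967. "On Nonlinear Fractional Programming". *Management Science* 13(7):492–498.

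Fang, X., Y. Koike, S.-H. Liu, and Y.-K. Zhao. 2023. "High-dimensional Central Limit Theorems by Stein's Method in the Degenerate Case". arXiv:2305.17365.

Huber, P. J. 1981. *Robust Statistics*. New York: Wiley.

Kohatsu-Higa, A., and R. Pettersson. 2002. "Variance Reduction Methods for Simulation of Densities on Wiener Space". *SIAM Journal on Numerical Analysis* 40(2):431–450.

Laub, P. J., R. Salomone, and Z. I. Botev. 2019. "Monte Carlo Estimation of the Density of the Sum of Dependent Random Variables". *Mathematics and Computers in Simulation* 161:23–31.

L'Ecuyer, P., and F. Puchhammer. 2022. "Density Estimation by Monte Carlo and Quasi-Monte Carlo". In *Monte Carlo and Quasi-Monte Carlo Methods: MCQMC 2020*, edited by A. Keller, 3–21. Springer.

L'Ecuyer, P., F. Puchhammer, and A. Ben Abdellah. 2022. "Monte Carlo and Quasi-Monte Carlo Density Estimation via Conditioning". *INFORMS Journal on Computing* 34(3).

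Madiman, M., and A. Barron. 2007. "Generalized Entropy Power Inequalities and Monotonicity Properties of Information". *IEEE Transactions on Information Theory* 53(7):2317–2329.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani. 1987. "Matching Is as Easy as Matrix Inversion". *Combinatorica* 7(1):105–113.

Nazarov, F. 2003. "On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure". In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187. Springer.

Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott. 2018. "A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters". *Operations Research* 66(2):487–499.

Puchhammer, F., and P. L'Ecuyer. 2022. "Likelihood Ratio Density Estimation for Simulation Models". In *Proceedings of the 2022 Winter Simulation Conference*. IEEE.

Ren, X., and M. C. Fu. 2024. "Generalizing the Generalized Likelihood Ratio Method Through a Push-Out Leibniz Integration Approach". In *Proceedings of the 2024 Winter Simulation Conference*. IEEE.

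Stam, A. J. 1959. "Some Inequalities Satisfied by the Quantities of Information of Fisher and Shannon". *Information and Control* 2(2):101–112.

Vijaykumar, S. 2026. "A Scale-Free Density Bound for Gaussian Maxima". arXiv:2605.29066.
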